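# The Oracle Complexity of the $L_2-L_p$ Minimization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Ge, He and He showed that an $\epsilon$-KKT point of the $L_2-L_p$ problem can be reached by descent in $O(\log\epsilon^{-1})$ iterations, with a constant that grows with the dimension $n$. We ask how much of this growth is necessary. Fix $p$, the penalty weight $\lambda$, a bound $\beta$ on the quadratic term $Q$, a sup-norm bound $\gamma$ on the initial level set, and a bound on the initial optimality gap. Assume $\beta\gamma^{2-p}/\lambda>2(1-p)$. We show that finding an $\epsilon$-KKT point no worse than the starting point takes $\min\{\epsilon^{-1},n^{\kappa}\}^{1+o(1)}$ exact products with $Q$, up to a factor $\log\epsilon^{-1}$. The upper bound is deterministic, and the lower bound holds for all randomized algorithms. The exponent $\kappa$ is given by an explicit integral equation and varies continuously with $\beta\gamma^{2-p}/\lambda$. It takes every value in $(0,\frac14)$ for the nonnegative problem. For the unconstrained problem its supremum is $\frac{1+p}{2(3+p)}$.

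**Keywords** Nonconvex optimization · Bridge regression · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C60 · 65K05

## 1 Introduction

We study the problem

$$
\begin{aligned}\text{Minimize}\quad & h(x)=\tfrac12x^TQx+a^Tx+\lambda\sum_i|x_i|^p\\ \text{Subject to}\quad & x\in\Omega^n,\end{aligned}\tag{1}
$$

where $0\preceq Q\preceq\beta I$, $\lambda>0$, $0<p<1$, and $\Omega$ is either $[0,\infty)$ or $\mathbb R$. It contains the nonnegative and the unconstrained $L_2-L_p$ problems.

Global minimization of (1) is strongly NP-hard [5], so complexity bounds usually concern KKT points. Bian, Chen and Ye [1] reach a scaled $\epsilon$-KKT point in $O(\epsilon^{-2})$ first-order or $O(\epsilon^{-3/2})$ second-order iterations. Hu et al. [9] prove linear convergence of descent methods near a local minimizer, at a rate that depends on the instance.

The closest work is that of Ge, He and He [8], who obtain a global $O(\log\epsilon^{-1})$ bound for $\Omega=[0,\infty)$. They observe that the fourth derivative of $x^p$ is negative. Hence, if the curvature along a direction is below a threshold of order at most $1/n$, one of two opposite long steps lowers $h$ by a fixed amount. The price is paid in the dimension: in the worst case, the coefficient of $\log\epsilon^{-1}$ in their proof is at least of order $n^3$.

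*What is the true price, in the dimension, of a logarithmic dependence on $\epsilon$?* Lower bounds for linear systems [2,7,12] do not answer this question. An ill-conditioned system embedded in (1) creates directions of small curvature, and the long step of [8] may then leave the hard region without solving the system.

The answer involves an unusual exponent. Put $D=p(1-p)$ and $\theta_0=2(1-p)$. Let

$$r(v)=|1+v|^p-1-pv+\tfrac D2v^2\quad\text{if }1+v\in\Omega,\qquad r(v)=+\infty\quad\text{otherwise}.$$

For $\theta\ge\theta_0$ define

$$r_\theta(u)=\min_v\Big\{r(v)+\tfrac{\theta-D}2(u-v)^2\Big\},\qquad \rho_\theta(u)=r_\theta(u)+r_\theta(-u).\tag{2}$$

For $\theta>\theta_0$, Lemma 9 shows that the equation

$$I(\theta,s):=\int_0^\infty\rho_\theta(u)\,u^{-1-s}\,du=0\tag{3}$$

has exactly one root $s(\theta)$ in $(2,4)$. We set

$$\kappa(\theta)=\frac12-\frac1{s(\theta)}.$$

By Lemma 10, $\kappa(\theta)$ is continuous and nondecreasing, and it tends to $0$ as $\theta\downarrow\theta_0$. As $\theta\to\infty$, it tends to $\frac14$ if $\Omega=[0,\infty)$ and to $\frac{1+p}{2(3+p)}$ if $\Omega=\mathbb R$.

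Let $\gamma$ bound the initial level set in the sup-norm, and let $\Delta$ bound the initial optimality gap. Suppose $\beta\gamma^{2-p}/\lambda>\theta_0$ and write $\kappa=\kappa(\beta\gamma^{2-p}/\lambda)$. We count the products with $Q$ needed to find an $\epsilon$-KKT point no worse than the starting point. For fixed $p,\lambda,\beta,\gamma$ and any $\delta\in(0,1)$ we prove two bounds.

- A deterministic algorithm uses $O\big((1+\Delta)\min\{\epsilon^{-1},n^{\kappa+\delta}\}\log(2/\epsilon)\big)$ products (Theorem 1).
- For fixed $\Delta>0$, every randomized algorithm needs $\min\{\epsilon^{-1},n^{\kappa}\}^{1-\delta}$ products, once this quantity is large (Theorem 2).

Thus the factor $n^3$ can be replaced by less than $n^{1/4}$, but a power of $n$ must remain. The best dimension-free bound is $\epsilon^{-1+o(1)}$.

Several tools are borrowed. The symmetric long step comes from [8], and our potential function is the forward-backward envelope [14]. The monitoring of accelerated gradient steps is due to Carmon et al. [3]. We combine it with an energy function as in [10] and a proximal term as in [4]. The lower bound uses the Wishart conditioning argument of Braverman et al. [2]; see also [13].

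There are two new ingredients. One is a search over many step lengths, which succeeds when the integral in (3) is negative. The other is a heavy-tailed embedding of a linear system, which defeats all long steps when that integral vanishes.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the lower bound. Facts about functions of one variable are collected in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $K\succ0$ we write $\langle x,y\rangle_K=x^TKy$ and $\|x\|_K^2=x^TKx$. The all-ones vector is $\mathbf 1$, and $e_l$ is the $l$th unit vector. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $\epsilon$ or the instance.

## 2 A 3-Case Accelerated Algorithm

Fix $\Omega,p,\lambda,\beta,\gamma$ with $\beta\gamma^{2-p}/\lambda>\theta_0$, and let $\Delta>0$. An *instance* consists of $Q$ and $a$ as in (1) and a starting point $x^{\rm in}\in\Omega^n$, subject to the following assumptions. They correspond to those of [8].

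**Assumption 1** $h(x^{\rm in})-\inf_{\Omega^n}h\le\Delta$.

**Assumption 2** Every $x\in\Omega^n$ with $h(x)\le h(x^{\rm in})$ satisfies $\|x\|_\infty\le\gamma$.

**Definition 1** A point $x\in\Omega^n$ with support $S$ is an *$\epsilon$-KKT point* if $\|[\nabla h(x)-y]_S\|\le\epsilon$ and $x^Ty\le\epsilon$ for some $y\ge0$. When $\Omega=\mathbb R$ we require $y=0$. The point is an *$\epsilon$-solution* if in addition $h(x)\le h(x^{\rm in})$.

For $\Omega=[0,\infty)$ this is the KKT notion of [8]. The last condition is needed because $0$ is always a KKT point.

An algorithm knows all data except $Q$, which it accesses through products $v\mapsto Qv$. One product gives the value and the gradient of $h$ at a point. Arithmetic is exact, and only products are counted.

Let $\alpha\in(\kappa,\frac14)$ and define $\sigma\in(2,4)$ by $\alpha=\frac12-\frac1\sigma$. By continuity we can choose $b>\beta$ and $\bar\gamma>\gamma$ such that

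$$\bar\theta=b\bar\gamma^{2-p}/\lambda\quad\text{satisfies}\quad s(\bar\theta)<\sigma .$$

Put $K=bI-Q$, so that $(b-\beta)I\preceq K\preceq bI$. Define

$$E(z)=\min_{x\in\Omega}\Big\{\lambda|x|^p+\tfrac b2x^2-zx\Big\},\tag{4}$$

and let $X(z)$ be the minimizer, with ties resolved in favor of $0$. By Lemma 8, either $X(z)=0$ or $|X(z)|>L:=(\theta_0\lambda/b)^{1/(2-p)}$.

For $y\in\mathbb R^n$ let $z(y)=Ky-a$. The potential function is

$$F(y)=\min_{x\in\Omega^n}\Big\{h(x)+\tfrac12\|x-y\|_K^2\Big\}=\tfrac12\|y\|_K^2+\sum_iE(z_i(y)).\tag{5}$$

The minimum is attained at $T(y)=(X(z_i(y)))_i$. We write $G(y)=y-T(y)$.

**Lemma 1** *We have $F\le h$ on $\Omega^n$ and $F(y)=h(T(y))+\frac12\|G(y)\|_K^2$. For all $y,y'$,*

$$F(y')\le F(y)+\langle G(y),y'-y\rangle_K+\tfrac12\|y'-y\|_K^2.\tag{6}$$

*If $\sqrt b\,\|G(y)\|_K\le\epsilon$, then $T(y)$ is an $\epsilon$-KKT point.*

*Proof* The first two claims follow from (5). The right side of (6) equals $h(T(y))+\frac12\|T(y)-y'\|_K^2$, which is at least $F(y')$. On the support of $T(y)$, stationarity in (5) gives $\nabla h(T(y))=KG(y)$. Finally, $\|KG(y)\|\le\sqrt b\,\|G(y)\|_K$. □

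Let $x=T(y)$ have support $S$, and write $z=z(y)$. For a direction $d$ define

$$F''(y;d)=\|d\|_K^2-\sum_{i\in S}X'(z_i)(Kd)_i^2,\qquad u_i(y,d)=\frac{X'(z_i)(Kd)_i}{x_i}\quad(i\in S).$$

These are the curvature of $F$ and the relative velocities of the entries of $T$, when the support is held fixed.

The algorithm works in rounds. A round that starts at $x^0$ applies accelerated gradient steps, in the inner product of $K$, to

$$\Phi(y)=\tfrac12F(y)+\tfrac\nu2\|y-x^0\|_K^2,\qquad\text{with gradient}\qquad g(y)=\tfrac12G(y)+\nu(y-x^0).$$

For $\nu\le\frac12$, inequality (6) gives

$$\Phi(y-g(y))\le\Phi(y)-\tfrac12\|g(y)\|_K^2.\tag{7}$$

We say that a pair $(y,y')$ *passes* if

$$\Phi(y')\ge\Phi(y)+\langle g(y),y'-y\rangle_K+\tfrac\tau2\|y'-y\|_K^2.\tag{8}$$

A round may meet a much better point. If it does not, then either a failing pair reveals a direction of small curvature, or the steps have converged. The constants $c_1\le\frac12$ and $M$, and the step lengths $t_0,\dots,t_J$, are specified in Section 3.

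---

**Algorithm 1**

Set $\nu=\epsilon^2/4$, $\ \tau=\nu+\frac12c_1n^{-2\alpha}$, $\ \omega=\sqrt\tau$, $\ N=\lceil\omega^{-1}\ln(2/\nu^2)\rceil$. Start the first round at $x^0=x^{\rm in}$.

*Round.* Put $x^{-1}=x^0$. For $k=0,\dots,N-1$ compute

$$y^k=x^k+\tfrac{1-\omega}{1+\omega}(x^k-x^{k-1}),\qquad x^{k+1}=y^k-g(y^k).$$

Put $w=x^N-g(x^N)$. Let $\mathcal Y$ consist of $w$ and all the $x^k$ and $y^k$.

- **Case 1:** some $y\in\mathcal Y$ has $h(T(y))\le F(x^0)-M$. Start a new round at $T(y)$.
- **Case 2:** Case 1 does not hold, and some pair in the list
$$(y^0,x^0),\dots,(y^{N-1},x^{N-1}),\ (y^0,w),\dots,(y^{N-1},w)$$
fails. Let $(y,y')$ be the first such pair and put $d=y'-y$. Choose $\hat y\in\{y,y'\}$ with the smaller $F''(\hat y;d)$. Rescale $d$ so that $\|u(\hat y,d)\|_\infty=1$. Start a new round at a point minimizing $F$ among $\hat y\pm t_jd$, $0\le j\le J$.
- **Case 3:** neither case holds. Return $T(x^N)$.

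---

**Table 1** Outcome of a round

| | What is found | Consequence |
|---|---|---|
| Case 1 | a much better point | $F$ falls by at least $M$ |
| Case 2 | curvature below $c_1n^{-2\alpha}$ | $F$ falls by at least $M$ |
| Case 3 | all pairs pass | an $\epsilon$-solution |

## 3 Oracle Complexity Analysis

We begin with the line search. Write $\rho=\rho_{\bar\theta}$, and let $u_0$ be its positive zero (Lemma 9). Take $c_0$ and the geometric sequence $t_j$ from Lemma 11, applied to $\bar\theta$ and $\sigma$. Let $J\geq 0$ be the least index with $t_J\ge2u_0\sqrt n$.

**Lemma 2** *There are constants $c_1\in(0,\frac12]$ and $M_0>0$ with the following property. Suppose $\|T(y)\|_\infty\le\bar\gamma$ and $F''(y;d)<c_1n^{-2\alpha}\|d\|_K^2$. Then $u(y,d)\ne0$. If $d$ is scaled so that $\|u(y,d)\|_\infty=1$, then*

$$\min_{0\le j\le J,\ \pm}F(y\pm t_jd)\le F(y)-M_0 .$$

*Proof* Write $x=T(y)$, $u=u(y,d)$ and $A=\sum_{i\in S}X'(z_i)(Kd)_i^2$. Since $c_1\le\frac12$, the hypothesis gives $A>\frac12\|d\|_K^2$. In particular $u\ne0$, and we scale so that $\|u\|_\infty=1$.

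By $X'>1/b$, Hölder's inequality and $\|u\|_\sigma\ge1$,

$$A=\sum_{i\in S}\frac{x_i^2u_i^2}{X'(z_i)}\le b\bar\gamma^2\|u\|^2\le b\bar\gamma^2n^{2\alpha}\|u\|_\sigma^\sigma .$$

Hence

$$F''(y;d)\le2c_1b\bar\gamma^2\|u\|_\sigma^\sigma.\tag{9}$$

For $i\in S$ we apply Lemma 8(b) and the fact that $\rho_\theta$ is nondecreasing in $\theta$. For $i\notin S$ we use the concavity of $E$. This gives, for all $t$,

$$F(y+td)+F(y-td)-2F(y)\le t^2F''(y;d)+\sum_{i\in S}\lambda|x_i|^p\rho(tu_i).\tag{10}$$

By Lemma 11, the sum $\sum_{j=0}^Jt_j^{-\sigma}\rho(t_ju_i)$ is nonpositive for every $i$. It is at most $-c_0|u_i|^\sigma$ when $|u_i|\ge1/(2\sqrt n)$. The remaining coordinates contribute at most $\frac14$ to $\|u\|_\sigma^\sigma$.

The series $A_0=\sum_{j\ge0}t_j^{-\sigma}$ and $A_2=\sum_{j\ge0}t_j^{2-\sigma}$ converge. From (9) and (10),

$$\sum_{j=0}^Jt_j^{-\sigma}\big[F(y+t_jd)+F(y-t_jd)-2F(y)\big]\le\Big(2c_1b\bar\gamma^2A_2-\tfrac34c_0\lambda L^p\Big)\|u\|_\sigma^\sigma .$$

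Choose $c_1$ so that the coefficient on the right is at most $-\frac12c_0\lambda L^p$. The claim follows with $M_0=c_0\lambda L^p/(4A_0)$. □

Now fix $M>0$ so small that

$$3M\le M_0,\qquad 4bM\le1,\qquad 5\sqrt{M/(b-\beta)}\le\min\{L,\bar\gamma-\gamma\}.\tag{11}$$

**Lemma 3** *Suppose $F(x^0)\le h(x^{\rm in})$ and Case 2 occurs. Then the line search is well defined, and it finds a point where $F\le F(x^0)-M$.*

*Proof* Step 1: we control the two points of the first failing pair.

Since Case 1 does not hold, every $y\in\mathcal Y$ satisfies

$$F(y)\ge h(T(y))>F(x^0)-M,\qquad\Phi(y)>\Phi(x^0)-M/2.\tag{12}$$

Call $y\in\mathcal Y$ *low* if $\Phi(y)\le\Phi(x^0)$. By (12), Lemma 1 and Assumption 2, a low point satisfies

$$F(y)\le F(x^0),\quad\|G(y)\|_K^2<2M,\quad\nu\|y-x^0\|_K^2<M,\quad\|T(y)\|_\infty\le\gamma.\tag{13}$$

If $(y^k,x^k)$ passes, then (7) and (8) give

$$\Phi(x^{k+1})+\tfrac12\|x^{k+1}-x^k\|_K^2\le\Phi(x^k)+\tfrac12\|y^k-x^k\|_K^2\le\Phi(x^k)+\tfrac12\|x^k-x^{k-1}\|_K^2.$$

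Let $k_1$ be the first $k$ for which $(y^k,x^k)$ fails, and put $k_1=N$ if there is none. For $k\le k_1$, it follows that $x^k$ is low and $\|x^k-x^{k-1}\|_K^2<M$. Therefore

$$\|T(x^k)-T(x^{k-1})\|_K<(2\sqrt2+1)\sqrt M<5\sqrt M .$$

If $k_1=N$, then (7) and (12) show that $w$ is low and $\|w-x^N\|_K^2<M$. The same bound then holds for $T(w)-T(x^N)$.

For $k\le\min\{k_1,N-1\}$, inequality (6) at $x^k$ gives

$$F(y^k)\le F(x^0)+(\sqrt2+\tfrac12)M\le F(x^0)+2M.$$

By (12) we get $\|G(y^k)\|_K^2<6M$, and so

$$\|T(y^k)-T(x^k)\|_K<(\sqrt6+1+\sqrt2)\sqrt M<5\sqrt M .$$

Two values of $T$ with different sign vectors differ by more than $L$ in some coordinate. Thus (11) shows that the first failing pair $(y,y')$ has three properties:

- $T(y)$ and $T(y')$ have the same sign vector;
- both have sup-norm at most $\bar\gamma$;
- $F(y)$ and $F(y')$ are at most $F(x^0)+2M$.

Step 2: we find small curvature at an endpoint.

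The sets on which $X$ is positive, zero or negative are intervals. So each $z_i(y+td)$ stays in one of them for $0\le t\le1$. On $[0,1]$, the function $\varphi(t)=F(y+td)$ is therefore $C^2$, with

$$\varphi'(0)=\langle G(y),d\rangle_K,\qquad\varphi''(t)=F''(y+td;d).$$

Failure of (8) implies that somewhere in $[0,1]$,

$$\varphi''(t)<2(\tau-\nu)\|d\|_K^2=c_1n^{-2\alpha}\|d\|_K^2 .$$

By Lemma 8(a), $X'$ is convex on each nonzero branch. Hence $\varphi''$ is concave, and the same inequality holds at $t=0$ or $t=1$. Lemma 2 now applies at $\hat y$. It gives a value at most $F(x^0)+2M-M_0\le F(x^0)-M$. □

The next proof contains the standard estimate for accelerated gradient steps, in the form used in [3].

**Lemma 4** *Suppose $F(x^0)\le h(x^{\rm in})$ and Case 3 occurs. Then $T(x^N)$ is an $\epsilon$-solution.*

*Proof* As in Step 1 above, $x^N$ and $w$ are low. In particular $h(T(x^N))\le h(x^{\rm in})$. Define

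$$v^k=x^{k-1}+\omega^{-1}(x^k-x^{k-1}),\qquad\bar v^k=(1-\omega)v^k+\omega y^k,$$

$$\Lambda_k=\Phi(x^k)-\Phi(w)+\tfrac\tau2\|v^k-w\|_K^2 .$$

Write $g=g(y^k)$. The recursion gives $y^k-x^k=\omega(v^k-y^k)$ and $v^{k+1}=\bar v^k-g/\omega$.

Combine (8) for $(y^k,x^k)$ and $(y^k,w)$ with weights $1-\omega$ and $\omega$, and use (7). We obtain

$$\Phi(x^{k+1})-\Phi(w)\le(1-\omega)\big(\Phi(x^k)-\Phi(w)\big)+\omega\langle g,\bar v^k-w\rangle_K-\tfrac12\|g\|_K^2-\tfrac{\omega\tau}2\|y^k-w\|_K^2.$$

Also,

$$\tfrac\tau2\|v^{k+1}-w\|_K^2=\tfrac\tau2\|\bar v^k-w\|_K^2-\omega\langle g,\bar v^k-w\rangle_K+\tfrac12\|g\|_K^2 .$$

Adding these and using convexity of the squared norm gives $\Lambda_{k+1}\le(1-\omega)\Lambda_k$.

By (12) and (13), $\Lambda_0\le M/2+\tau M/(2\nu)\le M/\nu$. So (7) and the choice of $N$ give

$$\|g(x^N)\|_K^2\le2\Lambda_N\le\nu M.$$

Consequently

$$\|G(x^N)\|_K\le2\|g(x^N)\|_K+2\nu\|x^N-x^0\|_K\le4\sqrt{\nu M}\le\epsilon/\sqrt b ,$$

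and Lemma 1 completes the proof. □

**Theorem 1** *Suppose $\beta\gamma^{2-p}/\lambda>\theta_0$ and let $\alpha\in(\kappa,\frac14)$. Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-solution after at most*

$$C(1+\Delta)\min\{\epsilon^{-1},n^\alpha\}\log(2/\epsilon)$$

*products with $Q$. The constant $C$ depends only on $\Omega,p,\lambda,\beta,\gamma,\alpha$.*

*Proof* We have $F(x^{\rm in})\le h(x^{\rm in})$ and $F\ge\inf h$. Case 1 lowers $F(x^0)$ by at least $M$ by Lemma 1, and Case 2 does so by Lemma 3. Thus Case 3 occurs within $1+\Delta/M$ rounds, and Lemma 4 applies.

A round needs only the products $Ky$ and $KT(y)$ for $y\in\mathcal Y$. In particular, by (5), the line search needs no further product. Finally, $\tau\ge c\max\{\epsilon^2,n^{-2\alpha}\}$, which gives the required bound on $N$. □

If $\beta\gamma^{2-p}/\lambda\le\theta_0$, we may enlarge $\gamma$. Lemma 10 then shows that this bound holds for every $\alpha>0$.

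## 4 A Matching Lower Bound

Fix $\delta\in(0,1)$ and $\Delta>0$, and put $\Theta=\min\{\epsilon^{-1},n^\kappa\}$. All limits in this section are taken as $\Theta\to\infty$.

By continuity we can choose $\theta_0<\theta_1<\theta_2<\beta\gamma^{2-p}/\lambda$ and a new exponent $\sigma\in(2,s(\theta_1))$ with

$$\tfrac12-\tfrac1\sigma>(1-\tfrac\delta2)\kappa.\tag{14}$$

In this section $s=s(\theta_1)$, $\rho=\rho_{\theta_1}$ and $B=\theta_2-D$.

Choose $t<\gamma$ with $\beta t^{2-p}/\lambda>\theta_2$. Substitute $x=tx'$ and divide $h$ by $\lambda t^p$. This changes $\Delta$ and the KKT tolerances by constant factors only. So we may assume

$$\lambda=1,\qquad\beta>\theta_2,\qquad\gamma>1 .$$

We now construct a random instance. Let

$$m=\lceil\Theta^{1-\delta/2}\rceil,\qquad P=\lfloor\Theta^{1/\kappa}/(2m)\rfloor,$$

so that $2mP\le n$. For $l\le m$ and $j\le P$, let $\xi_{lj}$ be independent with $\Pr(\xi_{lj}>x)=x^{-s}$ for $x\ge1$.

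The matrix $V\in\mathbb R^{n\times m}$ has, for each $(l,j)$, the two rows $\pm\xi_{lj}e_l^T/\sqrt{2P}$. Its other rows are zero. Then $V^T\mathbf 1=0$, and $V^TV$ is diagonal with $V^TV\succeq I$. Put $V^+=(V^TV)^{-1}V^T$.

Let $\mathcal W(m,k)$ be the law of $YY^T$, where $Y$ is an $m\times k$ standard Gaussian matrix. Independently of $V$, draw

$$W\sim\mathcal W(m,k),\qquad k\in\{m+4,\ m+499\}.$$

The number $1/(W^{-1})_{ll}$ is the squared distance from row $l$ of $Y$ to the span of the other rows. Its law is thus $\chi^2_5$ or $\chi^2_{500}$. In both cases $(W^{-1})_{ll}$ has a finite second moment.

Put $R=\frac B{9m}W$ and $\eta=1/(\sqrt m\ln m)$, and define

$$
\begin{gathered}H=B(I-VV^+)+(V^+)^TRV^+,\qquad Q=H+DI,\\ a=-(\theta_2+p)\mathbf 1-\eta(V^+)^Te_1,\qquad x^{\rm in}=\mathbf 1.\end{gathered}\tag{15}
$$

The vector $a$ does not depend on $W$. Given $V$, one product with $W$ simulates one product with $Q$.

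The first lemma is what prevents an escape by long steps.

**Lemma 5** *With probability tending to $1$, all $y\in\mathbb R^m$ satisfy*

$$\Psi(y):=\sum_{l,j}\rho\Big(\frac{\xi_{lj}y_l}{\sqrt{2P}}\Big)\ge-\tfrac14\|y\|_R^2\qquad\text{and}\qquad\|Vy\|_4\le\|y\|_R .$$

*Proof* Step 1: each term has nonnegative mean. For $u\ne0$,

$$\mathbb E\,\rho(\xi_{lj}u)=s|u|^s\int_{|u|}^\infty\rho(t)t^{-1-s}dt\ge0 .$$

Indeed, the integral over $(0,\infty)$ vanishes, and $\rho$ changes sign once, from negative to positive.

Step 2: a moment bound. Put

$$\mu_{lj}=\frac{\xi_{lj}^2(R^{-1})_{ll}}{2P},\qquad\Gamma=\Big(\sum_{l,j}\mu_{lj}^2\Big)^{1/2}.$$

Since $2<\sigma<s<4$, we have $\mathbb E\mu_{lj}^{\sigma/2}\le C(m/P)^{\sigma/2}$. Comparison of norms and Jensen's inequality give

$$\mathbb E\Gamma\le\Big(\sum_{l,j}\mathbb E\mu_{lj}^{\sigma/2}\Big)^{2/\sigma}\le Cm^2(mP)^{2/\sigma-1}\le C\Theta^{-c},\tag{16}$$

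where the last step uses (14).

Since $y_l^2\le(R^{-1})_{ll}\|y\|_R^2$, we have $\|Vy\|_4^4\le2\Gamma^2\|y\|_R^4$. With (16) this proves the second claim.

Because $\rho(u)\ge-Cu^4$, it also proves the first claim for $\|y\|_R\le1$. Because $\rho$ is bounded below, the first claim always holds for $\|y\|_R^2\ge CmP$.

Step 3: the intermediate scales. For $A>0$ let $Z_A=\sup\{-\Psi(y):\|y\|_R^2\le A\}\geq 0$. By Lemma 9, $\rho(u)=f(u^2)$ for a Lipschitz function $f$ with $f(0)=0$.

We use two standard inequalities [11, Lemma 6.3 and Theorem 4.12], in which the $\varepsilon_i$ are independent random signs. For independent integrable processes $U_i$,

$$\mathbb E\sup_y\Big|\sum_i\big(U_i(y)-\mathbb EU_i(y)\big)\Big|\le2\,\mathbb E\sup_y\Big|\sum_i\varepsilon_iU_i(y)\Big|.$$

For a bounded set $\mathcal T$ of vectors,

$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_if(t_i)\Big|\le2\,{\rm Lip}(f)\,\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i\varepsilon_it_i\Big|.$$

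Apply both conditionally on $W$, and use Step 1. With $q_{lj}=\xi_{lj}R^{-1/2}e_l/\sqrt{2P}$, we get

$$\mathbb EZ_A\le C\,\mathbb E\sup_{\|y\|_R^2\le A}\Big|\sum_{l,j}\varepsilon_{lj}\frac{\xi_{lj}^2y_l^2}{2P}\Big|\le CA\,\mathbb E\Big\|\sum_{l,j}\varepsilon_{lj}q_{lj}q_{lj}^T\Big\|_F\le CA\,\mathbb E\Gamma .$$

The last step uses $\|q_{lj}\|^2=\mu_{lj}$ and the orthogonality of the signs.

Hence $\Pr(Z_A>A/8)\le C\Theta^{-c}$. If $Z_A\le A/8$, the first claim holds whenever $A/2\le\|y\|_R^2\le A$. A union bound over the $O(\log\Theta)$ powers of $2$ up to $2CmP$ finishes the proof. □

Next we show that an $\epsilon$-solution reveals an entry of $W^{-1}$.

**Lemma 6** *With probability tending to $1$, the data (15) satisfy $DI\preceq Q\preceq\theta_2I$ and Assumptions 1 and 2, and every $\epsilon$-solution $x$ satisfies*

$$\frac B{9m\eta}\,(V^+x)_1=(1+o(1))\,(W^{-1})_{11},$$

*where the $o(1)$ term is bounded by a deterministic quantity tending to $0$.*

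*Proof* Put $\zeta=(R^{-1})_{11}$. We work on the event that Lemma 5 holds and

$$\|R\|\le B,\qquad\|VR^{-1/2}\|_F\le m\ln m,\qquad m/\ln m\le\zeta\le m\ln m .$$

Its probability tends to $1$. The first bound follows from $\Pr(\|Y\|>\sqrt m+\sqrt k+t)\le e^{-t^2/2}$ [6]. The second follows from $\mathbb E\|VR^{-1/2}\|_F^2=O(m^2)$, and the third from the law of $(W^{-1})_{11}$. On this event,

$$(\ln m)^{-3/2}\le\eta\sqrt\zeta\le(\ln m)^{-1/2}.\tag{17}$$

Step 1: the assumptions hold. Write $x=\mathbf 1+u$, $y=V^+u=V^+x$ and $u^\perp=u-Vy$. Then

$$\|u\|_H^2=B\|u^\perp\|^2+\|y\|_R^2\le B\|u\|^2,$$

which gives the bounds on $Q$. Since $Q\mathbf 1=\theta_2\mathbf 1$,

$$h(x)-h(\mathbf 1)=\tfrac12\|u\|_H^2+\sum_ir(u_i)-\eta y_1.\tag{18}$$

By (2) and $r_{\theta_1}(0)=0$,

$$\sum_ir(u_i)+\tfrac{\theta_1-D}2\|u^\perp\|^2\ge\sum_ir_{\theta_1}((Vy)_i)=\Psi(y).$$

Thus Lemma 5 gives, for every feasible $x$,

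$$h(x)-h(\mathbf 1)\ge\tfrac14\|y\|_R^2+\tfrac{\theta_2-\theta_1}2\|u^\perp\|^2-\eta y_1\ge c\|u\|_H^2-\eta\sqrt\zeta\,\|u\|_H .$$

So the optimality gap is at most $C\eta^2\zeta$. Moreover, if $h(x)\le h(\mathbf 1)$, then

$$\|u\|_\infty\le\|u\|_4\le\|y\|_R+\|u^\perp\|\le C\|u\|_H\le C\eta\sqrt\zeta.\tag{19}$$

By (17), both assumptions hold for large $\Theta$.

Step 2: the estimate. Let $x$ be an $\epsilon$-solution. By (19) all $x_i\ge\frac12$. The multiplier in Definition 1 therefore has norm at most $C\epsilon$, and $\|\nabla h(x)\|\le C\epsilon$.

Let $v=VR^{-1}e_1$. Then $\|v\|\le\sqrt\zeta\,m\ln m$, and $\|v\|_4\le\sqrt\zeta$ by Lemma 5. Differentiating (18) along $v$ gives

$$v^T\nabla h(x)=y_1-\eta\zeta+\sum_iv_ir'(u_i).$$

Near zero, $r'(t)=\frac12r'''(0)t^2+O(|t|^3)$. For two opposite rows $i,i'$ of $V$, we have $v_{i'}=-v_i$ and

$$u_i^2-u_{i'}^2=(u_i-u_{i'})(u_i^\perp+u_{i'}^\perp).$$

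Hölder's inequality and (19) now yield

$$\Big|\sum_iv_ir'(u_i)\Big|\le C\|v\|_4\big(\|u\|_4\|u^\perp\|+\|u\|_4^3\big)\le C\eta^2\zeta^{3/2}.$$

Using (17), we conclude that

$$\Big|\frac{y_1}{\eta\zeta}-1\Big|\le C\epsilon m(\ln m)^{5/2}+C(\ln m)^{-1/2}.$$

This tends to $0$ because $\epsilon m\le2\Theta^{-\delta/2}$. Finally, $\zeta=\frac{9m}B(W^{-1})_{11}$. □

The last lemma rests on the conditioning argument of [2].

**Lemma 7** *Let an algorithm make at most $t=o(m)$ adaptive products with $W$. The laws of its output for $k=m+4$ and for $k=m+499$ are at total variation distance $o(1)$.*

*Proof* Condition on the random choices of the algorithm. We may assume that it makes exactly $t$ queries and that they are orthonormal. In an orthonormal basis starting with the first query, rotational invariance gives

$$W=\begin{pmatrix}\chi&\sqrt\chi\,z^T\\ \sqrt\chi\,z&zz^T+W'\end{pmatrix},$$

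where $\chi\sim\chi_k^2$, $z\sim N(0,I_{m-1})$ and $W'\sim\mathcal W(m-1,k-1)$ are independent. The first answer reveals $(\chi,z)$, and each later query amounts to a query to $W'$.

By induction, the output is a function of independent variables $\chi_k^2,\dots,\chi_{k-t+1}^2$ and independent Gaussian vectors. Neither this function nor the law of these vectors depends on $k$.

Let $\ell$ be the logarithm of the gamma function. The Kullback-Leibler divergence between $\chi^2_{2\mu}$ and $\chi^2_{2\mu'}$ is $\ell(\mu')-\ell(\mu)-(\mu'-\mu)\ell'(\mu)$. Since $\ell''(\mu)\le2/\mu$ for $\mu\ge1$, each of our $t$ variables contributes $O(1/m)$. Pinsker's inequality bounds the total variation distance by $O(\sqrt{t/m})$. □

**Theorem 2** *Fix $\Omega,p,\lambda,\beta,\gamma$ with $\beta\gamma^{2-p}/\lambda>\theta_0$, and fix $\Delta>0$ and $\delta\in(0,1)$. Suppose $\Theta=\min\{\epsilon^{-1},n^\kappa\}$ is sufficiently large. Then no randomized algorithm using at most $\Theta^{1-\delta}$ products with $Q$ returns an $\epsilon$-solution with probability at least $2/3$ on every instance of dimension $n$.*

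*Proof* Suppose such an algorithm exists. Given access to $W$, draw $V$ and run the algorithm on (15), stopping it if it exceeds its budget. This uses $o(m)$ products with $W$. By Lemma 6, for either value of $k$, we obtain $1/(W^{-1})_{11}$ to within a factor $1+o(1)$ with probability at least $2/3-o(1)$.

Chebyshev's inequality gives $\Pr(\chi_5^2\le50)\ge0.98$ and $\Pr(\chi_{500}^2\ge200)\ge0.98$. Comparing the estimate with $100$ therefore identifies $k$ with probability above $0.6$ in both cases. This contradicts Lemma 7. □

Together, Theorems 1 and 2 show that for fixed $\Delta$ the complexity is

$$\min\{\epsilon^{-1},n^\kappa\}^{1+o(1)}$$

whenever $\Theta\to\infty$ and $\log\epsilon^{-1}=\Theta^{o(1)}$.

The hard matrices $Q$ are positive definite with bounded condition number. So the lower bound already holds for bridge regression with a well-conditioned design $A$, accessed through products with $A^TA$. We do not claim that the factors $1+\Delta$ and $\log(2/\epsilon)$ in Theorem 1 are optimal.

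## References

1. W. Bian, X. Chen and Y. Ye, Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization, *Mathematical Programming*, 149 (2015), 301-327.
2. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *COLT*, 2020. arXiv:1911.02212.
3. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, *ICML*, 2017. arXiv:1705.02766.
4. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points II: first-order methods, *Mathematical Programming*, 185 (2021), 315-355.
5. X. Chen, D. Ge, Z. Wang and Y. Ye, Complexity of unconstrained $L_2-L_p$ minimization, *Mathematical Programming*, 143 (2014), 371-383.
6. K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001.
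7. M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
8. D. Ge, R. He and S. He, An improved algorithm for the $L_2-L_p$ minimization problem, *Mathematical Programming*, 166 (2017). Our comparisons refer to the preprint version.
9. Y. Hu, C. Li, K. Meng and X. Yang, Linear convergence of inexact descent method and inexact proximal gradient algorithms for lower-order regularization problems, arXiv:1708.07010, 2017.
10. C. Jin, P. Netrapalli and M. I. Jordan, Accelerated gradient descent escapes saddle points faster than gradient descent, *COLT*, 2018.
11. M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
12. O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874, 2026.
13. X. Sun, D. P. Woodruff, G. Yang and J. Zhang, Querying a matrix through matrix-vector products, *ICALP*, 2019.
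14. A. Themelis, L. Stella and P. Patrinos, Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms, *SIAM Journal on Optimization*, 28 (2018), 2274-2303.
15. L. Zheng, A. Maleki, H. Weng, X. Wang and T. Long, Does $\ell_p$-minimization outperform $\ell_1$-minimization?, arXiv:1501.03704, 2015.

## Appendix

Let $E$ and $X$ be as in (4), for arbitrary $b,\lambda>0$. The function $E$ is concave, and $E'=-X$ almost everywhere. Put

$$L=(\theta_0\lambda/b)^{1/(2-p)},\qquad Z(x)=bx+\lambda px^{p-1},\qquad z_c=Z(L).$$

The description of the thresholding map $X$ in part (a) below is well known; see for example [15].

**Lemma 8** *(a) $X=0$ on $[0,z_c]$. On $(z_c,\infty)$, the map $X$ is smooth, $L<X(z)<z/b$, and $X'>1/b$, $X''<0$, $X'''>0$. For $z<0$, we have $X(z)=0$ if $\Omega=[0,\infty)$ and $X(z)=-X(-z)$ if $\Omega=\mathbb R$.*

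*(b) If $x=X(z)\ne0$ and $\theta=b|x|^{2-p}/\lambda$, then for all $w\in\mathbb R$,*

$$E(z+w)+E(z-w)-2E(z)=-X'(z)w^2+\lambda|x|^p\rho_\theta\big(X'(z)w/x\big).$$

*Proof* (a) For $x>0$ the objective in (4) is $x(\lambda x^{p-1}+bx/2-z)$. The function $\lambda x^{p-1}+bx/2$ has minimum value $z_c$, attained at $L$. So for $z\ge0$, zero is optimal exactly when $z\le z_c$.

For $z>z_c$, a minimizer is positive and satisfies $Z(x)=z$ and $Z'(x)\ge0$. Since $Z$ is strictly convex and $Z'(L)=b(1-p/2)>0$, it is the unique root above $L$. On $[L,\infty)$ we have $0<Z'<b$, $Z''>0$ and $Z'''<0$. The claims follow from

$$X'=\frac1{Z'},\qquad X''=-\frac{Z''}{(Z')^3},\qquad X'''=\frac{3(Z'')^2-Z'Z'''}{(Z')^5}.$$

The statement for $z<0$ is immediate.

(b) We have $zx=bx^2+\lambda p|x|^p$ and $1/X'(z)=\lambda|x|^{p-2}(\theta-D)$. Put $u=X'(z)w/x$, and write the minimization variable in $E(z+w)$ as $x(1+v)$. Expanding gives

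$$E(z+w)-E(z)+xw+\tfrac12X'(z)w^2=\lambda|x|^p\min_v\Big\{r(v)+\tfrac{\theta-D}2(u-v)^2\Big\}.$$

Add the same identity for $-w$. □

**Lemma 9** *Let $\theta>\theta_0$. The function $\rho_\theta$ is locally Lipschitz, $\rho_\theta(0)=0$, and $|\rho_\theta'(u)|\le C\min\{|u|,|u|^3\}$ almost everywhere. There is $u_0>0$ such that $\rho_\theta<0$ on $(0,u_0)$ and $\rho_\theta>0$ on $(u_0,\infty)$. Equation (3) has a unique root $s(\theta)\in(2,4)$, and on $(2,4)$ the integral $I(\theta,s)$ has the sign of $s(\theta)-s$.*

*Proof* Apply Lemma 8 with $\lambda=1$, $b=\theta$ and $z=\theta+p$. Then $z>z_c$, $X(z)=1$ and $X'(z)=1/(\theta-D)$. The function $\psi(w)=\rho_\theta(X'(z)w)$ is locally Lipschitz and vanishes at $0$. Almost everywhere,

$$\psi'(w)=2X'(z)w-X(z+w)+X(z-w).$$

Near zero, $\psi'(w)=-\frac13X'''(z)w^3+O(w^5)$. Together with $|X(t)|\le|t|/\theta$, this proves the bound on $\rho_\theta'$.

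For the sign, consider three ranges.

- On $(0,z-z_c)$ we have $\psi''<0$, by strict convexity of $X'$. So $\psi<0$ on $(0,z-z_c]$.
- On $(z-z_c,z)$ we have $\psi''(w)=2X'(z)-X'(z+w)>0$.
- For $w>z$ we have $X(z+w)-X(z-w)\le2w/\theta$. So $\psi'(w)\ge2w\big(\frac1{\theta-D}-\frac1\theta\big)>0$.

Hence $\psi$ changes sign exactly once on $(0,\infty)$.

We have also shown that $\rho_\theta(u)$ is of order $-u^4$ at zero and of order $u^2$ at infinity. Thus $I(\theta,\cdot)$ is finite and continuous on $(2,4)$, with limits $+\infty$ at $2$ and $-\infty$ at $4$. Finally,

$$u_0^sI(\theta,s)=\int_0^\infty\rho_\theta(u)(u_0/u)^s\,\frac{du}u$$

is strictly decreasing in $s$, because the integrand is so for each $u\ne u_0$. □

**Lemma 10** *The function $s(\theta)$ is continuous and nondecreasing on $(\theta_0,\infty)$, and it tends to $2$ as $\theta\downarrow\theta_0$. As $\theta\to\infty$, it tends to $4$ if $\Omega=[0,\infty)$ and to $3+p$ if $\Omega=\mathbb R$.*

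*Proof* For fixed $u$, formula (2) defines a finite, concave and nondecreasing function of $\theta>D$. By dominated convergence, $I(\cdot,s)$ is continuous and nondecreasing on $(\theta_0,\infty)$. The sign rule of Lemma 9 transfers both properties to $s(\theta)$.

Put $B_0=\theta_0-D$ and note that $r(-1)=-B_0/2$. Taking $v=0$ in $r_{\theta_0}(u)$ and $v=-1$ in $r_{\theta_0}(-u)$ gives $\rho_{\theta_0}(u)\le B_0(u^2-u)$. By monotone convergence, $I(\theta,s)\to-\infty$ as $\theta\downarrow\theta_0$, for every $s\in(2,4)$. Hence $s(\theta)\to2$.

The function $r$ is lower semicontinuous and bounded below. So as $\theta\to\infty$, $\rho_\theta(u)$ increases to $\rho_\infty(u)=r(u)+r(-u)$. If $\Omega=[0,\infty)$, this limit is $+\infty$ for $u>1$, and therefore $s(\theta)\to4$.

If $\Omega=\mathbb R$, then

$$\rho_\infty(u)=|1+u|^p+|1-u|^p-2+Du^2 .$$

This function is negative on $(0,1]$ by the binomial series, and it increases to $+\infty$ on $[1,\infty)$. So the sign rule applies to it too. It remains to show that its integral (3) vanishes at $s=3+p$.

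For $A>1$, the substitution $t=1/u$ gives

$$\int_{1/A}^\infty\rho_\infty(u)u^{-4-p}du=\int_{-A}^A|t+1|^pt^2dt-\frac{2A^{3+p}}{3+p}+\frac{DA^{1+p}}{1+p}.$$

The integral on the right equals

$$\frac{(A+1)^{p+3}+(A-1)^{p+3}}{p+3}-2\,\frac{(A+1)^{p+2}-(A-1)^{p+2}}{p+2}+\frac{(A+1)^{p+1}+(A-1)^{p+1}}{p+1}.$$

So the whole expression is a convergent series in the powers $A^{p+3-j}$, $j\ge0$, and none of these exponents is zero. It has a finite limit as $A\to\infty$. The positive powers must therefore cancel, and the limit is $0$. □

**Lemma 11** *Let $\theta>\theta_0$ and $s(\theta)<\sigma<4$. There are $c_0,t_0>0$ and $q>1$ with the following property. For $t_j=t_0q^j$, every $J\ge0$ and every $|u|\le1$, the sum*

$$\sum_{j=0}^Jt_j^{-\sigma}\rho_\theta(t_ju)$$

*is nonpositive. It is at most $-c_0|u|^\sigma$ if $t_J|u|\ge u_0$.*

*Proof* Let $f(x)=e^{-\sigma x}\rho_\theta(e^x)$. By Lemma 9, $f$ and $f'$ are integrable on $\mathbb R$, and $\int f=I(\theta,\sigma)=:-I_0<0$. For any $x$ and any $\ell>0$,

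$$\Big|\ell\sum_{j\in\mathbb Z}f(x+j\ell)+I_0\Big|\le\ell\int|f'| .$$

Choose $\ell$ so that the right side is at most $I_0/4$, and put $q=e^\ell$.

Take $x=\ln(t_0|u|)$ with $0<|u|\le1$. The terms with $j<0$ contribute at most $C\ell\sum_{j<0}(t_0q^j)^{4-\sigma}$ in absolute value. This is at most $I_0/4$ if $t_0$ is small. With $c_0=I_0/(2\ell)$ we obtain

$$\sum_{j\ge0}t_j^{-\sigma}\rho_\theta(t_ju)\le-c_0|u|^\sigma .$$

If $t_J|u|\ge u_0$, the terms with $j>J$ are positive and may be dropped. Otherwise every term with $j\le J$ is nonpositive. □
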